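# NE/SQP beyond Boxes: The Natural Residual and Bodies of Constant Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The NE/SQP method for the bounded nonlinear complementarity problem minimizes the squared natural residual over a box. Its convergence rests on two properties of this merit function: it is upper subdifferentiable on the box, and for regular problems it has no spurious local minimizers there. We determine all convex bodies on which both properties hold for every strongly monotone variational inequality. They are the orthogonal products of intervals and of $C^2$ bodies of constant width that satisfy an explicit curvature inequality, which is automatic in the plane. On these sets NE/SQP converges globally and Q-superlinearly for strongly monotone $C^1$ problems. For polytopes and $C^2$ bodies we also prove the converse for the algorithm itself. In particular, on every polytope other than a box the method fails for some strongly convex quadratic program.

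**Key Words:** Variational inequality, NE/SQP, natural residual, upper subdifferentiability, constant width.

## 1 Introduction

The NE/SQP method of Pang and Gabriel [11] solves the nonlinear complementarity problem through a sequence of constrained least-squares problems. Pang and Qi [12] carried it over to variables with upper bounds, and Gabriel [5] studied the convergence rate and numerical behavior of that version. The iterates stay in the feasible set, and the merit function is half the squared norm of the natural residual.

This description makes sense for any convex feasible set. One might therefore expect to go on from boxes to simplices, which arise in traffic equilibrium with fixed demands, and then to general convex bodies. We ask how far this is possible.

The analysis in [5, 12] uses two facts. Upper subdifferentiability of the residual guarantees that the subproblem gives a descent direction, even at a kink. A regularity condition guarantees that the method does not come to rest at a point that is not a solution. We regard the corresponding properties of the merit function as conditions on the feasible set, by requiring them for all strongly monotone problems.

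Theorem 4.15 classifies the convex bodies that meet these conditions, with no smoothness assumed. In the plane they are the rectangles and the $C^2$ bodies of constant width. Thus a disk qualifies, while a triangle, a regular hexagon and a noncircular ellipse do not. In higher dimensions they are the orthogonal products of intervals and $C^2$ bodies of constant width satisfying a curvature inequality. Theorem 5.17 proves convergence of NE/SQP on all these sets. Theorem 5.18 shows that among polytopes and $C^2$ bodies there are no others on which it solves every strongly monotone problem.

We know of no earlier classification of this kind, but several works are related. Dussault, Frappier and Gilbert [2] repair the failure of descent for the minimum function on the orthant by changing the direction. Fukushima's regularized gap function [4] is a different merit function, which needs no restriction on the shape of the set. González-Sanz, Nutz and Riveros Valdevenito [6] characterize polytopes by another monotonicity property of the projection of a ray. One of our lemmas is a variant of the theory of isotone projection cones [8, 10], and the proof of Theorem 5.17 follows the pattern of [5, 12].

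## 2 The Variational Inequality over a Convex Body

Let $X\subset\mathbb R^n$ be a *convex body*, that is, a compact convex set with nonempty interior. Write $\Pi=\Pi_X$ for the Euclidean projection onto $X$, and $N(x)$, $T(x)$ for the normal and tangent cones at $x$. For a unit vector $u$, put $P_u=I-uu^T$. A *box* is a product of intervals in some orthonormal coordinates.

Let $f$ be continuously differentiable near $X$. The problem is to find $x\in X$ with

$$-f(x)\in N(x). \tag{1}$$

Throughout, $f$ is *strongly monotone*: the Jacobian $\nabla f(x)$ is positive definite, though not necessarily symmetric, at each $x\in X$. Then (1) has a unique solution [3], which is the zero in $X$ of the natural residual $H$. This residual and the merit function are

$$H(x)=x-\Pi(x-f(x)),\qquad \theta(x)=\tfrac12\|H(x)\|^2. \tag{2}$$

For $X=[0,a]$, the numbers $|H_i(x)|$ are the components of the minimum sum map of [5].

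Let $\partial_B\Pi(z)$ be the set of limits of Jacobians $\nabla\Pi(z^k)$ with $z^k\to z$, and let $\partial\Pi(z)$ be its convex hull [1]. Since $\Pi$ is nonexpansive and is the gradient of a convex function, each $A\in\partial\Pi(z)$ is symmetric with $0\preceq A\preceq I$. The linearizations of $H$ are the elements of

$$\mathcal J(x)=\{I-A+A\nabla f(x): A\in\partial_B\Pi(x-f(x))\}. \tag{3}$$

The graph of $\mathcal J$ over $X$ is compact. We also use Zarantonello's formula [15]:

$$\lim_{t\downarrow0}\frac{\Pi(p+th)-p}{t}=\Pi_{T(p)}(h),\qquad p\in X. \tag{4}$$

**Lemma 2.1** *Let $J=I-A+A\nabla f(x)\in\mathcal J(x)$. If $\langle Ay,J^Ty\rangle\le0$, then $Ay=0$ and $J^Ty=y$. In particular, $J$ is nonsingular.*

**Proof.** We have $\langle Ay,J^Ty\rangle=\langle Ay,(I-A)y\rangle+\langle Ay,\nabla f(x)Ay\rangle$. The first term is nonnegative, and the second is positive unless $Ay=0$. □

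## 3 Nonsmooth Analysis

We first translate the two properties of $\theta$ into properties of $\Pi$.

**Definition 3.2** [12] *The function $\theta$ is* upper subdifferentiable *on $X$ if there is a map $b:X\to\mathbb R^n$ such that, for all $x\in X$ and $h\in\mathbb R^n$,*

$$\limsup_{y\to x,\ y\in X,\ t\downarrow0}\frac{\theta(y+th)-\theta(y)-t\langle b(y),h\rangle}{t}\le0 .$$

Taking $y=x$ shows that $b=\nabla\theta$ wherever $\theta$ is differentiable.

**Definition 3.3** *A closed convex set $X$ satisfies* (F) *if*

$$\|\Pi(z+\nu)-x\|\le\|\Pi(z)-x\|\quad\text{for all } z\in\mathbb R^n,\ x\in X,\ \nu\in N(x).$$

*It satisfies* (U) *if, for all $z,h\in\mathbb R^n$, $w\in T(\Pi(z))$ and $A\in\partial\Pi(z)$,*

$$\liminf_{t\downarrow0}\ t^{-1}\langle w,\Pi(z+th)-\Pi(z)\rangle\ge\langle w,Ah\rangle .$$

The projection onto an orthogonal product acts factor by factor. Hence a product satisfies either condition if and only if each factor does. Intervals satisfy (F).

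When $\partial X$ is $C^2$, let $u(p)$ be the outer unit normal at $p$. Let $W(p)$ be its derivative along $\partial X$, extended by $W(p)u(p)=0$.

**Lemma 3.4**

(a) *Condition* (F) *is equivalent to*

$$\langle A(x-\Pi(z)),\nu\rangle\ge0\quad\text{for all } x\in X,\ \nu\in N(x),\ A\in\partial\Pi(z), \tag{5}$$

*for every $z$. It is enough to have (5) with $A=\nabla\Pi(z)$ for almost every $z$.*

(b) *If sets $X_k$ satisfy* (F) *and $\Pi_{X_k}\to\Pi_Y$ pointwise, then $Y$ satisfies* (F). *In particular,* (F) *passes to tangent cones.*

(c) *A convex body with $C^2$ boundary satisfies* (F) *if and only if*

$$\big\langle (I+tW(p))^{-1}P_{u(p)}(x-p),\,u(x)\big\rangle\ge0\quad\text{for all } x,p\in\partial X,\ t>0. \tag{C}$$

**Proof.** (a) The locally Lipschitz function $z\mapsto\frac12\|\Pi(z)-x\|^2$ is nonincreasing in the direction $\nu$ if and only if its gradient $\nabla\Pi(z)(\Pi(z)-x)$ has nonpositive inner product with $\nu$ almost everywhere. The inequality then holds at every point of differentiability, and it passes to limits and convex combinations.

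(b) The pairs $(x,\nu)$ in (F) are the pairs $(\Pi(y),y-\Pi(y))$, $y\in\mathbb R^n$. Written in this way, the inequality passes to the limit, because projections are nonexpansive. For tangent cones, take $X_k=k(X-p)$ and use (4).

(c) Differentiating $\Pi(p+tu(p))=p$ gives the known formula [7]

$$\nabla\Pi(p+tu(p))=(I+tW(p))^{-1}P_{u(p)}.$$

In the interior of $X$ we have $A=I$, and (5) is automatic. Now apply (a). □

**Lemma 3.5** *Let $X$ be a convex body. Suppose that, for every strongly monotone affine $f$, every local minimizer of $\theta$ on $X$ solves (1). Then $X$ satisfies* (F).

**Proof.** Assume first that $x$ is the only maximizer of $\langle\nu,\cdot\rangle$ on $X$. Put $\gamma(s)=\Pi(z+s\nu)$, and suppose that $\|\gamma(1)-x\|>\|\gamma(0)-x\|$. The curve $\gamma([0,1])$ avoids $x$, since $\gamma(s)=x$ would imply $\gamma(1)=x$. For $\lambda>0$, set

$$\ell(y)=\lambda\langle\nu,x-y\rangle,\qquad f(y)=y-z-\ell(y)\nu .$$

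Then $\nabla f=I+\lambda\nu\nu^T$ and $H(y)=y-\gamma(\ell(y))$.

The cap $\{y\in X:\ell(y)\le1\}$ shrinks to $x$ as $\lambda\to\infty$. For large $\lambda$, therefore, $\theta>0$ on the cap, and $\theta(y)>\theta(x)$ at those of its points where $\ell(y)=1$. A minimizer of $\theta$ on the cap is then a local minimizer on $X$ that does not solve (1), a contradiction.

For general $\nu\ne0$, the maximizers of $\langle\nu,\cdot\rangle$ form the subdifferential at $\nu$ of the support function of $X$. By [13, Theorem 25.6], this is the convex hull of the limits of unique maximizers for vectors $\nu^k\to\nu$. After squaring, the inequality in (F) is affine in $x$ and continuous in $(x,\nu)$. So it holds in general. □

**Lemma 3.6** *If $\theta$ is upper subdifferentiable on $X$ for every strongly monotone affine $f$, then $X$ satisfies* (U).

**Proof.** By convexity and density, it suffices to treat $A=\lim\nabla\Pi(z^k)$ with $z^k\to z$, and $w=x-\Pi(z)$ with $x\in\operatorname{int}X$. Take $f(y)=x-z+\frac12(y-x)$, so that

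$$H(y)=y-\Pi\big(z+\tfrac12(y-x)\big).$$

At the points $y^k=x+2(z^k-z)$ we have $b(y^k)=\nabla\theta(y^k)\to(I-\frac12A)w$. Apply Definition 3.2 with direction $2h$ and base points $y^k$, and let $k\to\infty$. For each $\varepsilon>0$ and all small $t>0$, this gives

$$\theta(x+2th)-\theta(x)\le t\langle w,2h-Ah\rangle+\varepsilon t .$$

The left side equals $\langle w,\,2th-\Pi(z+th)+\Pi(z)\rangle+O(t^2)$, and (U) follows. □

The next two lemmas go in the opposite direction.

**Lemma 3.7** *Let $X$ satisfy* (F). *If $x\in X$, $J\in\mathcal J(x)$ and $-J^TH(x)\in N(x)$, then $H(x)=0$.*

**Proof.** Put $r=H(x)$. By (5), $\langle Ar,J^Tr\rangle\le0$. Lemma 2.1 gives $J^Tr=r$, so $-r\in N(x)$. Since $x-r\in X$, it follows that $\|r\|^2\le0$. □

**Lemma 3.8** *Let $X$ be an orthogonal product of intervals and convex bodies with $C^2$ boundary.*

(a) *Uniformly in $x\in X$ and $J\in\mathcal J(x)$,*

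$$\theta(x+h)\le\theta(x)+\langle H(x),Jh\rangle+o(\|h\|). \tag{6}$$

(b) *If $H(x^*)=0$, then for $x\to x^*$ and $J\in\mathcal J(x)$,*

$$H(x)+J(x^*-x)=o(\|x-x^*\|).$$

*The right side is $O(\|x-x^*\|^2)$ if the factors have $C^3$ boundaries and $\nabla f$ is Lipschitzian near $x^*$.*

**Proof.** Consider one factor, and let $\delta$ be the signed distance to its boundary, negative inside. On a set $\{\delta>-\eta\}$ this function is as smooth as the boundary. There $\Pi(z)=z-\delta(z)_+\nabla\delta(z)$, and each $A\in\partial_B\Pi(z)$ has the form

$$A=I-\delta(z)_+\nabla^2\delta(z)-\alpha\nabla\delta(z)\nabla\delta(z)^T,$$

where $\alpha\in\{0,1\}$ is a subgradient of $s\mapsto s_+$ at $\delta(z)$. Deeper inside, $\Pi$ is the identity.

(a) Put $\beta=\delta(z+h)_+-\delta(z)_+-\alpha(\delta(z+h)-\delta(z))$. Then $0\le\beta\le\|h\|$, and $\beta=0$ unless $|\delta(z)|\le\|h\|$. Uniformly for bounded $z$ with $\delta(z)\ge-\eta/2$,

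$$\Pi(z+h)-\Pi(z)-Ah=-\beta\nabla\delta(z)+o(\|h\|).$$

The vector $\nabla\delta(z)$ is the outer normal at a boundary point within distance $|\delta(z)|$ of $\Pi(z)$. So $\langle x-\Pi(z),\nabla\delta(z)\rangle\le|\delta(z)|$ for every $x$ in the factor. Hence

$$\langle x-\Pi(z),\ \Pi(z+h)-\Pi(z)-Ah\rangle\ge-o(\|h\|).$$

This is trivial when $\delta(z)<-\eta/2$, and it extends to the product by summation. Apply it at $z=x-f(x)$ with the increment $h-f(x+h)+f(x)$. Since

$$\theta(x+h)-\theta(x)=\langle H(x),H(x+h)-H(x)\rangle+O(\|h\|^2),$$

we obtain (6).

(b) Let $z$ be close to $z^*=x^*-f(x^*)$. In each factor, $A$ is the Jacobian at $z$ of one of the two maps $z\mapsto z$ and $z\mapsto z-\delta(z)\nabla\delta(z)$. That map agrees with $\Pi$ at both $z$ and $z^*$. Taylor's theorem, applied to it and to $f$, gives the result. □

## 4 The Geometry of the Feasible Set

We now show that (F) and (U) force a product structure. For an exposed face $G$, let $L$ be the linear space parallel to $G$. Let $P$ and $Q=I-P$ be the orthogonal projectors onto $L$ and $L^\perp$.

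**Lemma 4.9** *Let $X$ be closed and convex.*

(a) *Let $S$ be an orthogonal projector and $p\in X$. Suppose that $\langle S(x-p),\mu\rangle\ge0$ for all $x\in X$ and $\mu\in N(x)$. Then $y-S(y-p)\in X$ for every $y\in X$.*

(b) *If $X$ satisfies* (F) *and $G$ is an exposed face, then*

$$\langle P(x-p),\mu\rangle\ge0\quad\text{for all } p\in G,\ x\in X,\ \mu\in N(x), \tag{7}$$

*and $PG+QX\subseteq X$.*

(c) *Suppose in addition that $X$ is a convex body, $\dim G\ge1$, and $N(q)\cap L\neq\{0\}$ at every relative boundary point $q$ of $G$. Then $X=PG+QX$.*

**Proof.** (a) This is the usual invariance argument. Let $y'(t)=-S(y(t)-p)$ with $y(0)=y$. With $x=\Pi(y(t))$ and $\mu=y(t)-x$,

$$\frac{d}{dt}\,\tfrac12\operatorname{dist}(y(t),X)^2=-\|S\mu\|^2-\langle\mu,S(x-p)\rangle\le0 .$$

Thus $y(t)\in X$ for all $t\ge0$, and $y(t)\to y-S(y-p)$.

(b) Let $\nu$ expose $G$. The point $\Pi(z+t\nu)$ minimizes

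$$\tfrac12\|y-z\|^2+t\Big(\max_X\langle\nu,\cdot\rangle-\langle\nu,y\rangle\Big)$$

over $y\in X$, so it tends to $\Pi_G(z)$ as $t\to\infty$. Condition (F) therefore yields $\|\Pi_G(z+\mu)-x\|\le\|\Pi_G(z)-x\|$.

Take $z=p$ in the relative interior of $G$, and replace $\mu$ by $s\mu$ with $s>0$ small. We get $\|p+sP\mu-x\|\le\|p-x\|$, which implies (7). It extends to all $p\in G$ by continuity. The inclusion follows from (a).

(c) The sets $PG\subseteq PX$ are convex bodies in $L$. By hypothesis, each boundary point of $PG$ is a boundary point of $PX$, so the two are equal. Hence $X\subseteq PX+QX=PG+QX\subseteq X$. □

Call $X$ *right-angled* if each of its normal cones is generated by an orthonormal set. The first half of the next lemma is a variant of results of Isac and Németh [8] and Németh and Németh [10]. We include a short proof.

**Lemma 4.10** *Let $X$ satisfy* (U). *Then each normal cone is generated by linearly independent unit vectors with pairwise nonpositive inner products. If $X$ also satisfies* (F), *then it is right-angled.*

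**Proof.** Fix $p\in\partial X$ and write $T=T(p)$, $N=N(p)$. By (4) and (U), for $w\in T$,

$$\langle w,\Pi_T(h)\rangle\ge\max_{A\in\partial\Pi(p)}\langle w,Ah\rangle .$$

The mean value theorem [1, Proposition 2.6.5] gives the reverse inequality. So the left side is sublinear in $h$.

Let $u$ be a unit vector on an extreme ray of $N$, let $y\in T$, and take $s>0$ so large that $y+su\notin T$. By subadditivity, $a=\Pi_T(y+su)-y$ has nonpositive inner product with every $w\in T$. Thus $a\in N$. Moreau's decomposition gives

$$su=a+\Pi_N(y+su).$$

By extremality, both terms are multiples of $u$. The second is nonzero and orthogonal to $\Pi_T(y+su)=y+a$. It follows that $\Pi_T(y+su)=P_uy$. Hence $P_uT\subseteq T$, and by polarity $P_uN\subseteq N$.

If $v\ne u$ is another extreme unit vector, the decomposition $v=P_uv+\langle u,v\rangle u$ now shows that $\langle u,v\rangle\le0$. The cone $N$ is pointed, so its extreme unit vectors generate it and lie in an open half-space. Vectors in an open half-space with pairwise nonpositive inner products are linearly independent. This proves the first statement.

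If $X$ satisfies (F), so does $T$. Apply (7) to the facet of $T$ with normal $u$, with $p=0$ and $\mu=v$. Choose $x\in T$ with $\langle v,x\rangle=0$ and $\langle u,x\rangle<0$. Then

$$0\le\langle P_ux,v\rangle=-\langle u,x\rangle\langle u,v\rangle,$$

so $\langle u,v\rangle\ge0$. □

For a right-angled body, we call the orthonormal generators of $N(p)$ the *generators at $p$*. Let $\omega(u)$ be the width of $X$ in the direction $u$.

**Lemma 4.11** *Let $X$ be a right-angled convex body satisfying* (F), *and let $u$ be a generator at $p$. Then $p-\omega(u)u$ belongs to $X$ and has outer normal $-u$.*

**Proof.** Let $x\in X$, $\mu\in N(x)$ and $T=T(p)$. Apply (F) with $z=p+ty$ and $\nu=t\mu$, square, and let $t\downarrow0$. By (4),

$$\langle x-p,\ \Pi_T(y+\mu)-\Pi_T(y)\rangle\ge0 .$$

Choose $y$ to be $u$ minus the sum of the other generators at $p$. Near this point $\Pi_T=P_u$. After scaling $\mu$ down, we obtain $\langle P_u(x-p),\mu\rangle\ge0$.

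By Lemma 4.9(a), $X$ contains its own orthogonal projection onto the line $p+\mathbb Ru$. This projection is the segment from $p$ to $p-\omega(u)u$. □

The following lemma is the main step.

**Lemma 4.12** *Let $X$ be a right-angled convex body satisfying* (F). *If $X$ is not strictly convex, then it is the orthogonal product of two convex bodies of lower dimension.*

**Proof.** There is an exposed face $G$ with $1\le\dim G\le n-1$. It contains a ball of its affine hull, of some radius $\varepsilon>0$.

We first show that a generator not orthogonal to $G$ is uniformly far from being so. Let $u$ be a generator at any point $x$, and let $p,p'\in G$. Apply (7) to $(p,x,u)$ and to $(p',\,x-\omega(u)u,\,-u)$, and add. This gives $\omega(u)\|Pu\|^2\ge\langle p-p',Pu\rangle$. Maximizing over $p$ and $p'$, we find that

$$Pu=0\qquad\text{or}\qquad\|Pu\|\ge2\varepsilon/\operatorname{diam}X. \tag{8}$$

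Now let $q$ be a relative boundary point of $G$. Choose $y^k\to q$ in $\operatorname{aff}G\setminus G$; these points are outside $X$. The normals $\mu^k=y^k-\Pi(y^k)$ satisfy $\langle\mu^k,y^k-q\rangle\ge\|\mu^k\|^2>0$, so $P\mu^k\ne0$. Hence some generator $u^k$ at $\Pi(y^k)$ has $Pu^k\ne0$. By (8), a limit point of $\{u^k\}$ lies in $N(q)\setminus L^\perp$. Consequently some generator $v$ at $q$ has $Pv\neq0$.

We claim that $v\in L$. For $y\in X$, the point $Pq+Qy$ lies in $X$ by Lemma 4.9(b). Therefore

$$\langle Qv,y-q\rangle=\langle v,Pq+Qy-q\rangle\le0,$$

that is, $Qv\in N(q)$. Write $Qv=\sum_i\alpha_iu_i$, with $\alpha_i\ge0$, in the generators at $q$. By orthonormality, the coefficient of $v$ is $\|Qv\|^2$. For $p\in G$,

$$0=\langle Qv,p-q\rangle=\sum_i\alpha_i\langle u_i,p-q\rangle,$$

and every term is nonpositive. If $Qv\neq0$, then $\langle v,p-q\rangle=0$ for all $p\in G$, contrary to $Pv\ne0$. So $v\in L$, and Lemma 4.9(c) completes the proof. □

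**Lemma 4.13** *Let $X$ be a strictly convex, right-angled convex body satisfying* (F), *with $n\ge2$. Then $X$ has constant width and $C^1$ boundary. If $X$ also satisfies* (U), *its boundary is $C^2$.*

**Proof.** Suppose that $u$ and $v$ were distinct generators at $p$. The segment from $p$ to $p-\omega(u)u$ would then lie in the supporting hyperplane with normal $v$, contradicting strict convexity. So normals are unique, and $\partial X$ is $C^1$.

The support function has gradient $p(u)$ at a unit vector $u$, where $p(u)$ is the boundary point with normal $u$. By Lemma 4.11, the width function has gradient $p(u)-p(-u)=\omega(u)u$. This is normal to the sphere, so $\omega$ is constant. (That double normals force constant width is classical [9].)

Now assume (U). Let $z\notin\operatorname{int}X$, $p=\Pi(z)$ and $u=u(p)$. For $w\perp u$, both $w$ and $-w$ belong to $T(p)$. Hence

$$P_uAh=\lim_{t\downarrow0}t^{-1}P_u(\Pi(z+th)-p)\quad\text{for every }A\in\partial\Pi(z). \tag{9}$$

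If $z\notin X$, then $Au=0$, because $\Pi$ is constant along normal rays. By symmetry $A=P_uA$, so (9) shows that $\partial\Pi(z)$ is a singleton. Thus $\Pi$ is $C^1$ outside $X$.

If $z=p$, then (4) and (9) give $P_uA=P_u$. Every limit point of $\nabla\Pi(p+tu)=P_u\nabla\Pi(p+tu)$ as $t\downarrow0$ lies in $\partial\Pi(p)$, and hence equals $P_u$. So $\nabla\Pi(p+tu)$ is invertible on $u^\perp$ for small $t>0$.

Fix such a $t$. The restriction of $\Pi$ to the $C^1$ hypersurface $\{\operatorname{dist}(\cdot,X)=t\}$ is then a $C^1$ diffeomorphism from a neighborhood of $p+tu$ onto a neighborhood of $p$ in $\partial X$. Its inverse is $q\mapsto q+tu(q)$. Hence the normal field is $C^1$, and $\partial X$ is $C^2$. □

**Definition 4.14** *A convex body is* admissible *if it is an orthogonal product of one or more factors, each of which is either an interval or a body of constant width, of dimension at least two, with $C^2$ boundary satisfying* (C).

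**Theorem 4.15** *For a convex body $X\subset\mathbb R^n$, the following statements are equivalent.*

(i) *For every strongly monotone affine $f$, the function $\theta$ is upper subdifferentiable on $X$, and every local minimizer of $\theta$ on $X$ solves (1).*

(ii) *The same holds for every strongly monotone $C^1$ function $f$.*

(iii) *$X$ is admissible.*

**Proof.** Clearly (ii) implies (i).

Assume (i). By Lemmas 3.5 and 3.6, $X$ satisfies (F) and (U). These conditions pass to factors, and they make each factor right-angled by Lemma 4.10. Repeated use of Lemma 4.12 writes $X$ as a product of intervals and strictly convex bodies. Lemmas 4.13 and 3.4(c) now give (iii).

Assume (iii). Then $X$ satisfies (F) by Lemma 3.4(c). By (6), $b(x)=J^TH(x)$ is an upper subgradient function for any selection $J\in\mathcal J(x)$. At a local minimizer $x$, inequality (6) also gives $\langle H(x),J(y-x)\rangle\ge0$ for all $y\in X$. So $H(x)=0$ by Lemma 3.7. □

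*Remark:* Lemma 3.6 and the first half of Lemma 4.10 do not use boundedness. Hence, on any nonpolyhedral closed convex cone with nonempty interior, $\theta$ fails to be upper subdifferentiable for some strongly monotone affine $f$. This includes the nonpolyhedral second-order and semidefinite cones.

## 5 The NE/SQP Method over a Convex Body

**Algorithm 5.16**

**Step 0.** (Initialization) Choose $\rho,\sigma\in(0,1)$ and $x^0\in X$. Set $k=0$.

**Step 1.** (Direction generation) Choose $J_k\in\mathcal J(x^k)$. Let $d^k$ minimize $\frac12\|H(x^k)+J_kd\|^2$ subject to $x^k+d\in X$. If $d^k=0$, stop.

**Step 2.** (Step length determination) Let $t_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ such that

$$\theta(x^k+td^k)-\theta(x^k)\le-\tfrac{\sigma}{2}\,t\,\|J_kd^k\|^2. \tag{10}$$

Set $x^{k+1}=x^k+t_kd^k$, increase $k$ by one, and return to Step 1.

*Remark:* The direction $d^k$ is unique by Lemma 2.1. On a box, the rows of $J_k$ are, up to sign, the vectors $b_i$ of [5, Lemma 4.10]. The only difference is that [5] replaces row $i$ by zero when $f_i(x^k)=0$, whereas we keep it.

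**Theorem 5.17** *Let $X$ be admissible, and let $f$ be strongly monotone and $C^1$. For every starting point and every choice of the matrices $J_k$, Algorithm 5.16 is well defined. It either stops at the solution $x^*$ of (1) or converges to $x^*$. In the latter case:*

(i) *$t_k=1$ for all large $k$, and the convergence is Q-superlinear;*

(ii) *the convergence is Q-quadratic if the factors of $X$ have $C^3$ boundaries and $\nabla f$ is Lipschitzian near $x^*$.*

**Proof.** By Lemma 2.1 and compactness, there is $c>0$ with $\|J_kd\|\ge c\|d\|$ for all $k$ and $d$. Write $H_k=H(x^k)$. The optimality condition in Step 1 is

$$\langle H_k+J_kd^k,\ J_k(y-x^k-d^k)\rangle\ge0\quad\text{for all }y\in X. \tag{11}$$

If $d^k=0$, then $x^k=x^*$ by Lemma 3.7. Otherwise, taking $y=x^k$ gives $\langle H_k,J_kd^k\rangle\le-\|J_kd^k\|^2$, and so $\|J_kd^k\|\le\|H_k\|$.

By (6), for each $\varepsilon>0$ there is $t_\varepsilon>0$, independent of $k$, such that (10) holds whenever $\|d^k\|\ge\varepsilon$ and $t\le t_\varepsilon$. So Step 2 terminates. Moreover, each iteration with $\|d^k\|\ge\varepsilon$ decreases $\theta$ by an amount bounded away from zero. Hence $d^k\to0$.

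Let $\bar x$ be a limit point. Along a subsequence, $x^k\to\bar x$ and $J_k\to J\in\mathcal J(\bar x)$. Then (11) gives $-J^TH(\bar x)\in N(\bar x)$, so $\bar x=x^*$ by Lemma 3.7. Since $X$ is compact, $x^k\to x^*$.

Put $e_k=\|x^k-x^*\|$ and $\eta_k=\|H_k+J_k(x^*-x^k)\|$. Lemma 3.8(b) gives $\eta_k=o(e_k)$, and $\eta_k=O(e_k^2)$ under the assumptions of (ii). The direction $x^*-x^k$ is feasible in Step 1, so

$$c\|x^k+d^k-x^*\|\le\|H_k+J_kd^k\|+\eta_k\le2\eta_k .$$

Also $\|H_k\|\ge ce_k-\eta_k$. Since $H$ is Lipschitzian, it follows that $\theta(x^k+d^k)=o(\theta(x^k))$. As $\frac12\|J_kd^k\|^2\le\theta(x^k)$, the unit step satisfies (10) for large $k$. Both rates follow. □

For polytopes and smooth bodies, admissibility is also necessary for the algorithm itself. The admissible polytopes are the boxes.

**Theorem 5.18** *Let $X$ be a polytope or a convex body with $C^2$ boundary, and suppose that $X$ is not admissible. Fix $\rho,\sigma\in(0,1)$. Then there are an affine $f$ with symmetric positive definite Jacobian and a point $x^0\in X$ for which Algorithm 5.16 stops at, or converges to, a point that does not solve (1). Each set $\mathcal J(x^k)$ is a singleton, so no rule for choosing $J_k$ avoids this failure.*

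**Proof.** We use the following fact. If $\langle m,a\rangle>0$, the matrix

$$M=I-\frac{aa^T}{\|a\|^2}+\frac{mm^T}{\langle m,a\rangle} \tag{12}$$

is symmetric and positive definite, and $Ma=m$.

*Case 1:* (F) *fails.* The projection is $C^1$ on an open set of full measure. By Lemma 3.4(a), there are $z$ in this set, $x\in X$ and $\nu\in N(x)$ with $\langle Ar,\nu\rangle<0$, where $A=\nabla\Pi(z)$ and $r=x-\Pi(z)$.

For large $\lambda>0$, the vectors $a=Ar$ and $m=-\lambda\nu-(I-A)r$ satisfy $\langle m,a\rangle>0$. Let $f(y)=x-z+M(y-x)$. Then $H(x)=r\ne0$ and $J^Tr=-\lambda\nu$. So the method stops at $x^0=x$.

*Case 2:* (F) *holds.* We first show that $X$ is a polytope with an obtuse dihedral angle.

A body with $C^2$ boundary is right-angled and is not a nontrivial product. It would be admissible by Lemmas 4.12, 4.13 and 3.4(c). So $X$ is a polytope.

Suppose that no dihedral angle is obtuse, and let $G$ be a facet with unit normal $u$. Each relative boundary point $q$ of $G$ lies on an adjacent facet, whose normal $v$ satisfies $\langle u,v\rangle\le0$. Then $P_uv=v-\langle u,v\rangle u$ is a nonzero element of $N(q)\cap u^\perp$. By Lemma 4.9(c), $X$ is the product of $G$ and an interval. Induction on the dimension shows that $X$ is a box, a contradiction.

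Thus two adjacent facets have unit normals $u,v$ with $c=\langle u,v\rangle>0$. Write $v=cu-se$, where $e\perp u$ is a unit vector and $s>0$. Put the origin in the relative interior of their common face.

Dilating $X$ by $\lambda$ and replacing $f$ by $\lambda f(\cdot/\lambda)$ only dilates the iterates. We may therefore assume that, on any prescribed ball, $X$ and $\Pi$ coincide with the wedge $\{y:\langle u,y\rangle\le0,\ \langle v,y\rangle\le0\}$ and its projection.

The unit vector $r=-su-ce$ lies in the wedge and is orthogonal to $v$. For $\kappa>0$, take (12) with $a=r$ and $m=r-\kappa v$, and set

$$f(y)=r-\kappa u+M(y-r).$$

At $y=\tau r$ we have $y-f(y)=\kappa u+(\tau-1)\kappa v$. There are two regimes.

- If $\tau>1$, this point projects to $0$, and near it $\Pi$ is the projector onto $\{u,v\}^\perp$. Hence $H(\tau r)=\tau r$ and $\mathcal J(\tau r)=\{I\}$. Step 1 gives $d=-\tau r$.
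- If $0\le\tau\le1$, it projects to $(1-\tau)\kappa se$. With $K=\kappa sc-1$, this gives

$$\|H(\tau r)\|\ge\langle H(\tau r),r\rangle=1+K(1-\tau). \tag{13}$$

Fix $\gamma\in(1,1/\rho)$, and choose $\kappa$ so that $K(1/\rho-\gamma)>\gamma$. For an integer $j\geq 1$, put

$$\xi_k=\rho^{j(k+1)},\qquad \tau_k=\prod_{i\ge k}(1-\xi_i)^{-1}.$$

Since $1/\tau_k\ge1-\xi_k/(1-\rho^j)$, we can choose $j$ so large that $1<\tau_k\le1+\gamma\xi_k$ for all $k$. Start at $x^0=\tau_0r$, and suppose that $x^k=\tau_kr$.

A trial step $t\in[\xi_k/\rho,1]$ leads to $\tau r$ with

$$0\le\tau=(1-t)\tau_k\le1-(1/\rho-\gamma)\xi_k .$$

By (13), $\|H(\tau r)\|>1+\gamma\xi_k\ge\|H(x^k)\|$, so this step is rejected.

The step $t=\xi_k$ leads to $\tau_{k+1}r$. It changes $\theta$ by $\frac12\tau_k^2((1-\xi_k)^2-1)\le-\frac12\xi_k\tau_k^2$, so it is accepted. By induction, $x^k=\tau_kr\to r$, while $\|H(r)\|=1$. □

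*Remark:* For a polytope in Case 1, $H$ is affine near $x$. From every sufficiently close feasible point, the method then takes a unit step to $x$ and stops. Thus it fails on an open set of starting points. This applies to every simplex of dimension at least two, since a simplex does not contain the prism required by Lemma 4.9(b).

## 6 Examples

On the triangle $X=\{x\ge0:x_1+x_2\le1\}$, take

$$f(x)=\big(x_1+3x_2-\tfrac72,\ \ 3x_1+10x_2-8\big).$$

Near $\bar x=(0,1)$ we have $H(x)=(f_1(x),x_2)$. So $\theta$ is a strictly convex quadratic there, and $-\nabla\theta(\bar x)=(\frac12,\frac12)\in N(\bar x)$. Hence $\bar x$ is a strict local minimizer with $\theta(\bar x)=5/8$.

The next result shows that admissible bodies are plentiful, and that (C) cannot be dropped from Definition 4.14.

**Proposition 6.19** *Consider bodies of constant width $\omega$ with $C^2$ boundary in $\mathbb R^n$.*

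(a) *If $n=2$, all of them satisfy* (C).

(b) *For any $n$,* (C) *holds if all principal radii of curvature lie in $[\omega/4,\,3\omega/4]$.*

(c) *For each $n\ge3$, some of them violate* (C).

**Proof.** (a) Let $e$ be a unit tangent at $p$. Condition (C) reads $\langle x-p,e\rangle\langle u(x),e\rangle\ge0$. The normal line at $p$ meets the boundary again at the point with normal $-u(p)$. These two points divide the boundary into two arcs, and on each arc the two factors have the same sign.

(b) Normalize $\omega=2$, and let $p(v)$ be the boundary point with normal $v$. The map $\zeta(v)=p(v)-v$ is even. Its derivative along the sphere is $W^{-1}-I$, which has norm at most $1/2$.

Write $v=u\cos\alpha+e\sin\alpha$, where $e\perp u$ is a unit vector and $0\le\alpha\le\pi$. Then

$$\|\zeta(v)-\zeta(u)\|\le\tfrac12\min(\alpha,\pi-\alpha)\le\tfrac{\pi}{4}\sin\alpha .$$

On $u^\perp$, the eigenvalues of $A=(I+tW(p(u)))^{-1}P_u$ lie in an interval $[a,3a]$ with $a>0$. Therefore

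$$4a\langle e,Ae\rangle\ge\|Ae\|^2+3a^2\ge2\sqrt3\,a\|Ae\|,$$

which is a case of the Kantorovich inequality. It follows that

$$\langle A(p(v)-p(u)),v\rangle\ge\sin^2\!\alpha\,\Big(\langle e,Ae\rangle-\tfrac\pi4\|Ae\|\Big)\ge\Big(\tfrac{\sqrt3}{2}-\tfrac\pi4\Big)\sin^2\!\alpha\,\|Ae\|\ge0 .$$

(c) Rotating a Reuleaux triangle about an axis of symmetry gives a body of constant width in $\mathbb R^n$. Its tangent cone at the apex is a circular cone.

Let $g$ be a unit vector on a boundary ray of this cone, and let $x$ lie on a different, nearby boundary ray with outer normal $\mu$. Then $\langle x,g\rangle>0$ and $\langle\mu,g\rangle<0$. This violates (7) for the face $\mathbb R_+g$ with $p=0$. So the cone, and hence the body, fails (F).

Every body of constant width is a Hausdorff limit of bodies of constant width with smooth boundary [14]. By Lemma 3.4(b) and (c), some of these approximations violate (C). □

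Part (b) covers balls and all bodies with support function $1+\varepsilon g$ on the unit sphere, where $g$ is smooth and odd and $\varepsilon$ is small.

## 7 Conclusions

We have determined the convex bodies on which the NE/SQP merit function is upper subdifferentiable and free of spurious local minimizers for all strongly monotone problems. The method converges globally and Q-superlinearly on each of them. Among polytopes, the boxes treated in [5, 12] are the only sets on which it solves every such problem. Among $C^2$ bodies, the only such sets are the bodies of constant width that satisfy (C).

Two cases remain open. For a non-admissible body that is neither a polytope nor $C^2$, we have shown that one of the two properties of the merit function fails, but not that the algorithm itself must fail. We have also not classified unbounded feasible sets.
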